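# An Underspecified Teacher Costs Half the Gap: Limits of Weak-to-Strong Generalization with Linear Random Features

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

How much of a teacher's error can a student remove when the teacher has fewer neurons than the task has dimensions? We study expected squared errors for a population-trained teacher with $M$ linear Gaussian random features.

Suppose the target is centered Gaussian, with independent coordinates in the eigenbasis of the data covariance and effective dimension $K\ge M+11$. We prove that every student that sees only the teacher's predictions keeps at least a fraction $K/(K+M+11)\ge 1/2$ of the teacher's error. The bound is non-asymptotic and holds for every covariance spectrum and every learning rule. An example approaches $(K+1)/(K+M+1)$. For early-stopped gradient flow and a fixed target spread over $K\ge M+11$ eigendirections, the fraction is at least $\frac12\big(1+\sqrt{1-(M+11)/K}\big)$, which is sharp in the proportional limit. For $K\le M-1$, suitable spectra make the fraction arbitrarily small. The best achievable performance gap recovered therefore falls from one to at most one half within a bounded number of dimensions, however large the teacher is.

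## 1 INTRODUCTION

A model trained on the predictions of a weaker model can become more accurate than its supervisor. Burns et al. (2023) called this *weak-to-strong generalization* and measured it by the *performance gap recovered* (PGR).

The paper *Provable Weak-to-Strong Generalization via Overspecified Students and Underspecified Teachers*, cited below as [A], argues that a realistic theory needs a teacher too small to represent the target. It considers a linear target in dimension $d$ and a teacher with $M<d$ random features. Two of its claims are our starting point.

- (**C1**) Early stopping can give $\mathrm{PGR}\to1$ when the signal is concentrated on $K=M^p$ eigendirections, with $p<1$ (Theorems 4.3 and A.2 of [A]).
- (**C2**) The student-to-teacher error ratio obeys a general lower bound (Theorem 4.4 of [A]). That bound is always at least $1/(M+1)$. It is at least $K/(K+M)$ for a target spread evenly over $K$ directions.

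The teacher in (C1) has fewer neurons than input dimensions, but many more neurons than dominant signal directions. We ask how large $K$ can be, and what happens once the teacher is underspecified relative to the signal itself.

The quadratic bound of Medvedev et al. (2025) does not settle this. It bounds the error ratio below by a constant times the teacher's normalized error, which can be close to $1-M/K$. At $K=1.01M$ it allows a PGR of about 99%. We show that for large $M$ the true limits are about 49.8% for arbitrary students and 45% for early stopping.

Our contributions, all in the linear model of [A], are as follows.

- **A bound for every student.** For Gaussian targets with independent eigencoordinates and effective dimension $K\ge M+11$, the ratio of expected errors is at least $K/(K+M+11)$ (Theorem 4.1).
- **A stronger bound for early stopping.** For a fixed target spread over $K\ge M+11$ directions, the ratio is at least $\frac12(1+\sqrt{1-(M+11)/K})$ at every deterministic stopping time and student width (Theorem 4.2).
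- **Matching examples.** Two-level spectra attain both bounds in the proportional limit (Theorem 4.3).
- **One spare neuron suffices.** The conclusion $\mathrm{PGR}\to1$ of (C1) is achievable for every $K\le M-1$ (Theorem 4.4). This disproves the bound in (C2).

## 2 RELATED WORK

**Limits of Weak-to-Strong Generalization.** Medvedev et al. (2025) introduced the population-trained random feature setting and proved the quadratic bound for a class of students that includes gradient flow. Oliveira & Paquette (2026) derived deterministic equivalents for both errors and showed, under Gaussian universality, that ReLU features attain the quadratic rate. They also found that early stopping gains at most a constant factor on harmonic targets beyond the teacher's capacity. This is the closest earlier result, and the gradient flow curve in Theorem 4.3 agrees with their formula. Our lower bounds identify the best constant over all spectra and apply to the finite random model itself. Theorem 4.1 also removes all restrictions on the learning rule.

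**Other Student Models.** Wu et al. (2026) obtained deterministic equivalents and scaling laws for ridge students. Zeinalpour & Najafi (2026) studied ridgeless students limited by sample size or width. These works analyze specified algorithms.

**Random Projections.** Dereziński et al. (2020) approximated the mean of the projection matrix used here. Sridhar et al. (2020) proved lower bounds for estimators from a Gaussian sketch when the sketched design is observed. Our student sees one projected vector and does not see the subspace. We use three classical devices: a change of variables of Blaschke–Petkantschin type, a Gaussian scale mixture, and Gaussian integration by parts. No result of [A] is used.

## 3 PROBLEM SETUP AND PRELIMINARIES

**Notations.** We write $\|\cdot\|$ for the Euclidean norm and $\preceq$ for the positive semidefinite order. The principal submatrix of $P$ on an index set $S$ is $P_S$. Throughout, $1\le M<d$.

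**Groundtruth Model.** Inputs are $x\sim\mathcal N(0,\Lambda)$, where $\Lambda=\mathrm{diag}(\lambda_1,\dots,\lambda_d)\succ0$. We represent the target $x^\top\theta^*$ by its signal vector $v=\Lambda^{1/2}\theta^*$. Mean squared errors then become squared Euclidean distances.

**Teacher Model.** The teacher minimizes the population loss over the features $x^\top U$, where $U\in\mathbb R^{d\times M}$ has independent standard Gaussian entries. Its signal vector and residual are

$$y=Pv,\qquad r=v-y,\qquad P=\Lambda^{1/2}U(U^\top\Lambda U)^{-1}U^\top\Lambda^{1/2}.$$

The matrix $P$ is an orthogonal projection of rank $M$, so $y\perp r$.

**Student Model.** Unlimited teacher labels reveal exactly $y$. A *student* is therefore any measurable, possibly randomized, map $y\mapsto\hat v\in\mathbb R^d$. It may depend on $\Lambda$, $M$ and the distribution of $v$. Predictors that are nonlinear in $x$ are covered too, since projecting them onto linear functions cannot increase their error.

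The *gradient flow student* of [A] starts from zero and outputs $\hat v=F_Ty$, where

$$F_T=I-\exp\big(-2T\Lambda^{1/2}U_{\mathsf{ST}}U_{\mathsf{ST}}^\top\Lambda^{1/2}\big).$$

Here $U_{\mathsf{ST}}\in\mathbb R^{d\times M_{\mathsf{ST}}}$ has independent $\mathcal N(0,1/M_{\mathsf{ST}})$ entries and is independent of the teacher. At infinite width, $F_T=I-e^{-2T\Lambda}$.

**Performance Measure.** As in [A], errors are averaged over all randomness:

$$\mathcal E_{\mathsf{TE}}=\mathbb E\|v-y\|^2,\qquad \mathcal E_{\mathsf{ST}}=\mathbb E\|v-\hat v\|^2 .$$

An overspecified model trained on true labels has zero error. Against this ceiling, $\mathrm{PGR}=1-\mathcal E_{\mathsf{ST}}/\mathcal E_{\mathsf{TE}}$.

## 4 THEORETICAL CHARACTERIZATION OF THE BEST ERROR RATIO

### 4.1 LOWER BOUNDS

**Theorem 4.1** (Every student). *Let $v\sim\mathcal N(0,\Sigma)$ be independent of $U$, where $\Sigma$ is diagonal and $0\preceq\Sigma\preceq I$. Put $K=\operatorname{tr}\Sigma$. For every $\Lambda$ and every student,*

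$$\mathcal E_{\mathsf{TE}}\le \mathcal E_{\mathsf{ST}}+\sqrt{\big(\mathcal E_{\mathsf{ST}}+\tfrac54\big)\big(\mathcal E_{\mathsf{ST}}+M-K+\tfrac94\big)}+\tfrac72, \tag{1}$$

*and both factors under the root are nonnegative. If $\Delta:=K-M-11\ge0$, then*

$$\frac{\mathcal E_{\mathsf{ST}}}{\mathcal E_{\mathsf{TE}}}\ \ge\ \frac{\mathcal E_{\mathsf{TE}}}{2\mathcal E_{\mathsf{TE}}-\Delta}\ \ge\ \frac{K}{K+M+11}\ \ge\ \frac12. \tag{2}$$

**Remark 1:** After rescaling, the theorem applies to any nonzero diagonal covariance, with effective dimension $K=\operatorname{tr}\Sigma/\|\Sigma\|_{\rm op}$.

**Remark 2:** It matters that the teacher's features are hidden. Suppose $\Sigma$ is a projection of rank $K>M$. A student given $U$ would know the $M$ measurements $U^\top\Lambda^{1/2}v=U^\top\Lambda^{1/2}y$, and its posterior mean would have error $K-M$. The teacher's error can be close to $K$ (Appendix C.1), so the ratio could then approach $1-M/K$.

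For gradient flow, no distribution on the target is needed.

**Theorem 4.2** (Early stopping). *Fix $v\neq0$ and an integer $K\le\|v\|^2/\|v\|_\infty^2$. Take any $\Lambda$, any $M_{\mathsf{ST}}\le\infty$ and any deterministic $T\ge0$, which may depend on $v$. If $K\ge M+1$, the gradient flow student has $\mathcal E_{\mathsf{ST}}/\mathcal E_{\mathsf{TE}}\ge1/7$. If $K\ge M+11$, then*

$$\frac{\mathcal E_{\mathsf{ST}}}{\mathcal E_{\mathsf{TE}}}\ \ge\ \frac12\left(1+\sqrt{1-\frac{M+11}{K}}\right). \tag{3}$$

### 4.2 MATCHING CONSTRUCTIONS

In this subsection $\Lambda=\mathrm{diag}(I_K,\delta I_{d-K})$, the student has infinite width, and $\Pi$ is the projection onto the first $K$ coordinates.

**Theorem 4.3** (Sharpness). *Let $v\sim\mathcal N(0,\Pi)$, or let $v$ be the indicator vector of the first $K$ coordinates.*

*(i) For all $K,M\ge1$, suitable $d,\delta,T$ and a scalar $c$ give the student $cF_Ty$ an error ratio arbitrarily close to $(K+1)/(K+M+1)$.*

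*(ii) Let $K\to\infty$ and $M/K\to\rho\in(0,\infty)$, and fix $\varepsilon\in((1-\rho)_+,1)$. There are sequences $d,\delta,T,c$ for which $\mathcal E_{\mathsf{TE}}/K\to\varepsilon$ and*

$$\frac{\mathbb E\|v-F_Ty\|^2}{K}\to\frac{\rho\,\varepsilon^2}{\rho-(1-\varepsilon)^2},\qquad \frac{\mathbb E\|v-cF_Ty\|^2}{K}\to\frac{\varepsilon^2}{2\varepsilon+\rho-1}. \tag{4}$$

**Remark 3:** For $\rho<1$, choosing $\varepsilon=\sqrt{1-\rho}$ gives gradient flow the ratio $\frac12(1+\sqrt{1-\rho})$, which matches (3). For $\rho=1$ the ratio is $1/(2-\varepsilon)$, which tends to $1/2$ as $\varepsilon\to0$.

**Remark 4:** Divide (1) by $K$ and let $K\to\infty$. Any limit point $e\le\varepsilon$ of $\mathcal E_{\mathsf{ST}}/K$ satisfies $(\varepsilon-e)^2\le e(e+\rho-1)$, that is, $e\ge\varepsilon^2/(2\varepsilon+\rho-1)$. The second curve in (4) is thus the exact limiting trade-off between the two errors for these Gaussian targets, optimized over all spectra and all students.

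**Theorem 4.4** (One spare neuron). *Fix $1\le K\le M-1$ and $d>M$, and set $T=\log(1/\delta)$. For every nonzero target supported on the first $K$ coordinates, the gradient flow student has $\mathcal E_{\mathsf{ST}}/\mathcal E_{\mathsf{TE}}\to0$ as $\delta\to0$.*

**Remark 5:** The lower bound stated in Theorem 4.4 of [A] is $\sum_i v_i^2/(\mathcal E_{\mathsf{TE}}+Mv_i^2)$. It is at least $1/(M+1)$, because $\mathcal E_{\mathsf{TE}}\le\|v\|^2$. For each $M\ge2$, our Theorem 4.4 gives a spectrum with ratio below $M^{-2}$, so that bound fails even asymptotically. The discrepancy traces to the proof of Lemma A.1 in [A], which replaces $P=\Lambda^{1/2}Z\Lambda^{1/2}$ by $\Lambda Z$.

For $v\sim\mathcal N(0,\Pi)$, the supremum of the PGR over dimensions, spectra and stopping times or learning rules is as follows.

| Regime | Gradient flow | Arbitrary student |
|---|---|---|
| $K\le M-1$ | $1$ | $1$ |
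| $K\ge M+11$, in the limit $K\to\infty$, $M/K\to\rho\in(0,1]$ | $\frac12(1-\sqrt{1-\rho})$ | $\rho/(1+\rho)$ |

### 4.3 PROOF SKETCH

Assume the setting of Theorem 4.1 with $\Sigma\succ0$, and let $\varphi$ be the density of $v$. The main step describes exactly what $y$ reveals about the residual.

**Lemma 4.5** (Law of the residual). *Given $y$, the residual has a density on the hyperplane $y^\perp$ proportional to*

$$\varphi(y+r)\,(r^\top\Lambda r)^{-(M+1)/2}\;r^\top A_y r,$$

*where $A_y$ is a positive definite form on $y^\perp$.*

We remove the middle factor by giving the student one extra number. Draw an independent $\chi\sim\chi^2_{M+1}$ and put

$$t=\frac{\chi}{r^\top\Lambda r},\qquad C=(\Sigma^{-1}+t\Lambda)^{-1}.$$

Let $\bar r$ and $\Gamma$ be the mean and covariance of $r$ given $(y,t)$, and let $\bar v=y+\bar r$. The conditional law is now a Gaussian on a hyperplane, weighted by a quadratic. Neither the constraint nor the weight can remove much variance.

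**Lemma 4.6** (Posterior moments). *Almost surely:*

*(a) $\operatorname{tr}(H\Gamma)\ge\operatorname{tr}(HC)-\frac54$ for every diagonal $H\succeq0$ with $HC\preceq I$;*

*(b) $\sum_{i\in S}y_i\bar v_i\ge-\frac14$ for every index set $S$.*

The dependence between $t$ and $v$ also costs only a constant.

**Lemma 4.7** (Weak dependence). *For $s>0$, let $\Phi$ be diagonal with entries $\min\{1,(2st\lambda_i)^{-1}\}$. Then $\mathbb E\,v^\top\Phi v\le\mathbb E\operatorname{tr}(\Phi\Sigma)+2$.*

Put $e=\mathbb E\operatorname{tr}\Gamma$. The improvement of the posterior mean over the teacher is $\mathbb E\langle\bar v,\bar r\rangle$. Up to constants and a truncation, the lemmas bound the mean square of $(t\Lambda)^{1/2}\bar r$ by $e+M-K$, and that of $(t\Lambda)^{-1/2}\bar v$ by $e$. The improvement is therefore at most about $\sqrt{e(e+M-K)}$. When $K>M$, this is smaller than the error $e$ that remains. Appendix A gives the full argument.

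## 5 CONCLUSION

With linear Gaussian features, the best achievable PGR changes abruptly when the number of signal directions passes the teacher's width. We have not determined its exact value for $M\le K\le M+10$, and we do not claim that the constant 11 is optimal. Whether the factor one half persists for ReLU features without a universality assumption is also left open.

## REFERENCES

[A] Anonymous. Provable weak-to-strong generalization via overspecified students and underspecified teachers. Manuscript.

C. Burns et al. Weak-to-strong generalization: Eliciting strong capabilities with weak supervision. arXiv:2312.09390, 2023.

M. Dereziński, F. Liang, Z. Liao, M. W. Mahoney. Precise expressions for random projections: Low-rank approximation and randomized Newton. arXiv:2006.10653, 2020.

V. A. Marchenko, L. A. Pastur. Distribution of eigenvalues for some sets of random matrices. *Mat. Sbornik* 72, 1967.

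M. Medvedev, K. Lyu, D. Yu, S. Arora, Z. Li, N. Srebro. Weak-to-strong generalization even in random feature networks, provably. arXiv:2503.02877, 2025.

D. Oliveira, E. Paquette. Quadratic weak-to-strong generalization in random feature networks via random matrix theory. arXiv:2610.09044, 2026.

S. Sridhar, M. Pilanci, A. Özgür. Lower bounds and a near-optimal shrinkage estimator for least squares using random projections. arXiv:2006.08160, 2020.

D. Wu, L. Chen, T. Misiakiewicz, M. Mondelli. Improved scaling laws via weak-to-strong generalization in random feature ridge regression. arXiv:2603.05691, 2026.

M. Zeinalpour, A. Najafi. An active-bottleneck mechanism for weak-to-strong generalization. arXiv:2609.33835, 2026.

## A DEFERRED PROOFS FOR ARBITRARY STUDENTS

### A.1 PROOF OF LEMMA 4.5

The range of $U$ is a uniformly distributed subspace. We may therefore take it to be the range of $V$, where $[V\ W]$ is a Haar orthogonal matrix independent of $v$ and $V$ has $M$ columns. Then

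$$y=\Lambda^{1/2}V\alpha,\qquad r=\Lambda^{-1/2}W\beta$$

for unique $\alpha\in\mathbb R^M$ and $\beta\in\mathbb R^{d-M}$. The two ranges are orthogonal. By Jacobi's identity for complementary minors, the Jacobian of $(\alpha,\beta)\mapsto v$ is

$$\sqrt{\det(V^\top\Lambda V)\det(W^\top\Lambda^{-1}W)}=\det(V^\top\Lambda V)/\sqrt{\det\Lambda}.$$

Hence, for measurable $f\ge0$,

$$\mathbb Ef(y,r)\propto\mathbb E_{V,W}\iint f(y,r)\,\varphi(y+r)\det(V^\top\Lambda V)\,d\alpha\,d\beta .$$

Haar measure and the determinant are unchanged when $V$ and $W$ are multiplied on the right by orthogonal matrices. We may thus replace $V\alpha$ by $\|\alpha\|V_1$ and $W\beta$ by $\|\beta\|W_1$, where $V_1,W_1$ are the first columns. Polar coordinates give

$$\mathbb Ef(y,r)\propto\mathbb E_{V_1,W_1}\int_0^\infty\!\!\int_0^\infty f(y,r)\,\varphi(y+r)\,J\,\rho_1^{M-1}\rho_2^{d-M-1}\,d\rho_1\,d\rho_2, \tag{5}$$

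where $y=\rho_1\Lambda^{1/2}V_1$, $r=\rho_2\Lambda^{-1/2}W_1$ and $J=\mathbb E[\det(V^\top\Lambda V)\mid V_1,W_1]$.

We claim that $J$ is a quadratic form in $W_1$. Write $V=[V_1\ V']$, and regard the Schur complement

$$\Lambda'=\Lambda-\Lambda V_1V_1^\top\Lambda/(V_1^\top\Lambda V_1)$$

as an operator on $V_1^\perp$. Then $\det(V^\top\Lambda V)=(V_1^\top\Lambda V_1)\det(V'^\top\Lambda'V')$. Given $V_1,W_1$, the matrix $V'$ is a uniform orthonormal frame in $\{V_1,W_1\}^\perp$. Let $\Lambda''$ be the compression of $\Lambda'$ to that space. The Cauchy–Binet formula in an eigenbasis of $\Lambda''$ gives

$$J=(V_1^\top\Lambda V_1)\binom{d-2}{M-1}^{-1}\mathrm{e}_{M-1}(\Lambda''),$$

where $\mathrm e_{M-1}$ is the elementary symmetric polynomial of the eigenvalues. This is a coefficient of the polynomial

$$\det(zI+\Lambda'')=W_1^\top\operatorname{adj}(zI+\Lambda')W_1,$$

with the adjugate taken on $V_1^\perp$. So $J=W_1^\top\tilde AW_1$ for a form $\tilde A$ depending only on $V_1$. It is positive definite because $J>0$.

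Fixing $y$ fixes $(\rho_1,V_1)$. Given $V_1$, the vector $W_1$ is uniform on the unit sphere of $V_1^\perp$. Put $w=\rho_2W_1=\Lambda^{1/2}r$. Lebesgue measure on $V_1^\perp$ is proportional to $\rho_2^{d-2}d\rho_2\,dW_1$, so

$$J\rho_2^{d-M-1}\,d\rho_2\,dW_1\propto(w^\top\tilde Aw)\,\|w\|^{-M-1}\,dw .$$

The map $w\mapsto r$ is a linear bijection from $V_1^\perp$ to $y^\perp$. Substituting in (5) proves the lemma. $\square$

### A.2 PROOF OF LEMMA 4.6

Given $(y,r)$, the density of $t$ is a constant times

$$(r^\top\Lambda r)^{(M+1)/2}\,t^{(M-1)/2}e^{-t\,r^\top\Lambda r/2}.$$

By Lemma 4.5, the density of $r$ on $y^\perp$ given $(y,t)$ is therefore proportional to

$$\exp\big(-\tfrac12r^\top C^{-1}r-r^\top\Sigma^{-1}y\big)\;r^\top A_yr .$$

Define

$$\mu=\frac{y^\top C\Sigma^{-1}y}{y^\top Cy}\ge1,\qquad m=C(\mu I-\Sigma^{-1})y\in y^\perp,\qquad n=\frac{C^{1/2}y}{\|C^{1/2}y\|}.$$

Completing the square on $y^\perp$ gives $r=m+C^{1/2}\zeta$, where $\zeta$ has density $\|b+B\zeta\|^2$ with respect to $\mathcal N(0,I-nn^\top)$. Here $b$ and $B$ depend on $(y,t)$, and we may take $Bn=0$. Put $\theta=\|B\|_F^2$. Normalization gives $\|b\|^2=1-\theta$, and Gaussian moment formulas give

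$$h:=\mathbb E\zeta=2B^\top b,\qquad \mathbb E\zeta\zeta^\top=I-nn^\top+2B^\top B .$$

(a) Since $bb^\top\preceq(1-\theta)I$, we have $\operatorname{Cov}\zeta\succeq I-R$ with

$$R=nn^\top+(2-4\theta)_+B^\top B\succeq0,\qquad \operatorname{tr}R=1+\theta(2-4\theta)_+\le\tfrac54 .$$

As $0\preceq HC\preceq I$, it follows that $\operatorname{tr}(H\Gamma)=\operatorname{tr}(HC\operatorname{Cov}\zeta)\ge\operatorname{tr}(HC)-\frac54$.

(b) We have $\|h\|^2\le4\theta(1-\theta)\le1$ and

$$\bar v=y+m+C^{1/2}h=C(t\Lambda+\mu I)y+C^{1/2}h.$$

Since $\mu\ge1$, this gives $y_i\bar v_i\ge C_{ii}y_i^2+\sqrt{C_{ii}}\,y_ih_i\ge-h_i^2/4$. Sum over $i\in S$. $\square$

### A.3 PROOF OF LEMMA 4.7

Condition on $U$ and $\chi$. Let $(\omega_k,o_k)$ be orthonormal eigenpairs of $\Sigma^{1/2}(I-P)\Lambda(I-P)\Sigma^{1/2}$. Write $v=\Sigma^{1/2}\sum_k\xi_ko_k$ with independent standard Gaussians $\xi_k$. Then

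$$u:=r^\top\Lambda r=\sum_k\omega_k\xi_k^2,\qquad \Phi_{ii}=\min\{1,\,u/(2s\chi\lambda_i)\}.$$

Since $P\neq I$, the variable $u$ is almost surely positive and has a density.

Put $\psi_k(u)=o_k^\top\Sigma^{1/2}\Phi\Sigma^{1/2}o_k$. This is a combination of the $\Phi_{ii}$ with nonnegative weights of total at most one. It is therefore bounded and Lipschitz, with $0\le u\psi_k'(u)\le1$ almost everywhere.

Flipping the sign of one $\xi_k$ leaves $u$ unchanged, so the cross terms in $v^\top\Phi v$ have mean zero. Gaussian integration by parts now yields

$$\mathbb E[v^\top\Phi v-\operatorname{tr}(\Phi\Sigma)]=\sum_k\mathbb E(\xi_k^2-1)\psi_k(u)=2\sum_k\mathbb E\,\omega_k\xi_k^2\psi_k'(u)\le2\,\mathbb E\sum_k\frac{\omega_k\xi_k^2}{u}=2.\qquad\square$$

### A.4 PROOF OF THEOREM 4.1

Write $a=\mathcal E_{\mathsf{TE}}$ and $\nu=K-M$. Assume first that $\Sigma\succ0$.

The least error of any estimator based on $(y,t)$ is $e=\mathbb E\operatorname{tr}\Gamma$, so $e\le\mathcal E_{\mathsf{ST}}$. Since $\bar r\perp y$,

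$$a-e=\mathbb E\|\bar r\|^2=\mathbb E\langle\bar v,\bar r\rangle. \tag{6}$$

**Step 1: the mean residual.** Take $H=I+t\Lambda$. The diagonal entries of $HC$ are

$$\frac{\Sigma_{ii}(1+t\lambda_i)}{1+t\lambda_i\Sigma_{ii}}\in[\Sigma_{ii},1].$$

Lemma 4.6(a) gives $\operatorname{tr}\Gamma+\operatorname{tr}(t\Lambda\Gamma)\ge K-\frac54$. Also $\mathbb E\,t\,r^\top\Lambda r=\mathbb E\chi=M+1$. Therefore

$$\mathbb E\,t\,\bar r^\top\Lambda\bar r=M+1-\mathbb E\operatorname{tr}(t\Lambda\Gamma)\le e-\nu+\tfrac94. \tag{7}$$

**Step 2: the mean target.** Fix $s>0$. Apply Lemma 4.7, and Lemma 4.6(a) with $H=\Phi$:

$$\mathbb E\,\bar v^\top\Phi\bar v=\mathbb E\,v^\top\Phi v-\mathbb E\operatorname{tr}(\Phi\Gamma)\le\mathbb E\operatorname{tr}\big(\Phi(\Sigma-C)\big)+\tfrac{13}4 .$$

The matrices $\Sigma,\Lambda,C$ are diagonal, so $\Sigma-C=t\Lambda\Sigma C$. Hence $\Phi(\Sigma-C)\preceq C/(2s)$. Lemma 4.6(a) with $H=I$ gives $\mathbb E\operatorname{tr}C\le e+\frac54$, and so

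$$\mathbb E\,\bar v^\top\Phi\bar v\le\tfrac1{2s}\big(e+\tfrac54\big)+\tfrac{13}4. \tag{8}$$

**Step 3: combining the bounds.** If $2st\lambda_i\ge1$, the AM–GM inequality gives

$$\bar v_i\bar r_i\le\tfrac s2t\lambda_i\bar r_i^2+\Phi_{ii}\bar v_i^2.$$

For the other indices, $\Phi_{ii}=1$ and $\bar v_i\bar r_i=\Phi_{ii}\bar v_i^2-y_i\bar v_i$. By Lemma 4.6(b),

$$\langle\bar v,\bar r\rangle\le\tfrac s2\,t\,\bar r^\top\Lambda\bar r+\bar v^\top\Phi\bar v+\tfrac14 .$$

Combine this with (6)–(8) and $e\le\mathcal E_{\mathsf{ST}}$. For all $s>0$,

$$a\le\mathcal E_{\mathsf{ST}}+\tfrac s2\big(\mathcal E_{\mathsf{ST}}-\nu+\tfrac94\big)+\tfrac1{2s}\big(\mathcal E_{\mathsf{ST}}+\tfrac54\big)+\tfrac72. \tag{9}$$

**Step 4: singular $\Sigma$.** For a bounded continuous student, apply (9) to $(1-\eta)\Sigma+\eta I$. Generate all these targets from one standard Gaussian vector and let $\eta\to0$. Dominated convergence gives (9) for $\Sigma$. Bounded continuous maps are dense in $L^2$ of the law of $y$, so (9) extends to all deterministic students. For a randomized student, condition on its randomness and average.

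Letting $s\to\infty$ in (9) shows that $\mathcal E_{\mathsf{ST}}-\nu+\frac94\ge0$. Taking the infimum over $s$ proves (1).

**Step 5: the ratio.** Let $\nu\ge11$ and write $\mathcal E=\mathcal E_{\mathsf{ST}}$. We have $a=K-\mathbb E\operatorname{tr}(P\Sigma)\in[\nu,K]$. In particular $a>\Delta$, so the first inequality in (2) is immediate if $\mathcal E\ge a$. Otherwise, subtract $\mathcal E$ in (1), square, and apply AM–GM to the cross term:

$$\begin{aligned}(a-\mathcal E)^2&\le\big(\mathcal E+\tfrac54\big)\big(\mathcal E-\nu+\tfrac94\big)+7\big(\mathcal E-\tfrac\nu2+\tfrac74\big)+\tfrac{49}4\\&=\mathcal E\big(\mathcal E-\nu+\tfrac{21}2\big)+\tfrac{437}{16}-\tfrac{19}4\nu\\&\le\mathcal E(\mathcal E-\Delta).\end{aligned}$$

This rearranges to $a^2\le\mathcal E(2a-\Delta)$. Finally, $a/(2a-\Delta)$ is nonincreasing in $a$, and $a\le K$. This proves (2). $\square$

## B DEFERRED PROOF FOR EARLY STOPPING

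*Proof of Theorem 4.2.*

**Reduction to coordinate sets.** For every diagonal sign matrix $D$, the matrix $DF_TD$ has the law of $F_T$. Hence $\bar F:=\mathbb EF_T=\mathrm{diag}(\gamma_i)$, with $\gamma_i\in[0,1]$. Jensen's inequality gives $\mathcal E_{\mathsf{ST}}\ge\mathbb E\|v-\bar FPv\|^2$.

Likewise $DPD$ has the law of $P$. Both $\mathbb E\|v-\bar FPv\|^2$ and $\mathcal E_{\mathsf{TE}}$ are therefore linear functions of $(v_i^2)_i$. Rescale so that $\|v\|^2=K$. Then $(v_i^2)_i$ lies in $[0,1]^d$ and has integer sum $K$, so it is a convex combination of indicators of $K$-element sets. It suffices to treat the indicator of one such set $S$.

Put

$$p=\mathbb E\operatorname{tr}P_S,\qquad p_2=\mathbb E\operatorname{tr}P_S^2,\qquad a=K-p,\qquad g=p-p_2\ge0 .$$

The teacher's error is $a$. Since $\sum_{j\in S}P_{ij}^2\le P_{ii}$, each summand below is nonincreasing in $\gamma_i\in[0,1]$. Thus

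$$\mathbb E\|v-\bar FPv\|^2\ge\sum_{i\in S}\mathbb E\Big[1-2\gamma_iP_{ii}+\gamma_i^2\sum_{j\in S}P_{ij}^2\Big]\ge K-2p+p_2=a-g .$$

We bound $a-g$ using Theorem 4.1, with $\Sigma$ equal to the coordinate projection $\Pi_S$. Under that prior the teacher's error is again $a$. The student $c\,\Pi_Sy$ has error

$$K-2cp+c^2p_2. \tag{10}$$

**The case $K\ge M+1$.** Since $P_S$ has rank at most $M$,

$$a-g=\mathbb E\operatorname{tr}(I-P_S)^2\ge K-M\ge1.$$

Apply (1) with $c=1$ and use AM–GM. This gives $a\le2(a-g)+\frac{19}4\le7(a-g)$.

**The case $K\ge M+11$.** We may assume $g>0$. With $c=p/p_2$, the error (10) equals $a-pg/(p-g)$. By (2),

$$\frac{pg}{p-g}\le\frac{a(a-\Delta)}{2a-\Delta},\qquad\text{that is,}\qquad \frac1g\ge\frac1{K-a}+\frac1a+\frac1{a-\Delta}.$$

Multiply by $a$ and apply Cauchy–Schwarz:

$$\frac ag\ge1+\frac K{K-a}+\frac\Delta{a-\Delta}\ge1+\frac{(\sqrt K+\sqrt\Delta)^2}{K-\Delta}=\frac2{1-\sqrt{\Delta/K}} .$$

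Hence $(a-g)/a\ge\frac12(1+\sqrt{\Delta/K})$, which is (3). $\square$

## C DEFERRED PROOFS OF THE CONSTRUCTIONS

Let $S=\{1,\dots,K\}$. Let $X$ consist of the first $K$ rows of $U$, and $Y$ of the remaining rows. Then

$$P_S=X(X^\top X+\delta Y^\top Y)^{-1}X^\top .$$

### C.1 PROOF OF THEOREM 4.3

By the sign symmetry of Appendix B, the two choices of target give the same errors.

Fix $\tau>0$, set $\delta=\tau/(d-K)$ and $T=\log d$, and let $d\to\infty$. Then $\|F_T-\Pi\|_{\rm op}\to0$ and $\delta Y^\top Y\to\tau I$. Hence

$$P_S\to P_\tau:=XX^\top(XX^\top+\tau I)^{-1}.$$

Put $p=\mathbb E\operatorname{tr}P_\tau$ and $p_2=\mathbb E\operatorname{tr}P_\tau^2$, and take $c=p/p_2$. By bounded convergence and (10), the errors of $y$, $F_Ty$ and $cF_Ty$ tend respectively to

$$K-p,\qquad K-2p+p_2,\qquad K-p^2/p_2. \tag{11}$$

(i) As $\tau\to\infty$, monotone convergence gives

$$\tau p\to KM,\qquad \tau^2p_2\to\mathbb E\operatorname{tr}(XX^\top)^2=KM(K+M+1).$$

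The ratio of the third quantity in (11) to the first therefore tends to $1-M/(K+M+1)$.

(ii) We use the theorem of Marchenko & Pastur (1967). It states that the expected spectral distribution of $XX^\top/K$ converges weakly to a law $\pi$. For $z>0$, the number $\varepsilon(z)=\int\frac z{x+z}\,d\pi(x)$ is the unique solution in $((1-\rho)_+,1)$ of

$$z=\frac{\varepsilon(\varepsilon+\rho-1)}{1-\varepsilon}.$$

Choose $z$ to give the prescribed $\varepsilon$, and set $\tau=Kz$. Then $p/K\to1-\varepsilon$. Logarithmic differentiation of the last display gives

$$\frac{p-p_2}K\to\int\frac{zx}{(x+z)^2}\,d\pi(x)=z\varepsilon'(z)=\Big(\frac1\varepsilon+\frac1{1-\varepsilon}+\frac1{\varepsilon+\rho-1}\Big)^{-1}.$$

Substituting in (11) yields (4), provided that for each $K$ we choose $d$ large enough to bring the three errors within $1$ of (11). $\square$

### C.2 PROOF OF THEOREM 4.4

The model is invariant under rotations of the first $K$ coordinates, so all the stated targets have the same error ratio. We may therefore sum both errors over the first $K$ basis vectors. With $Q=I-P_S$, the teacher's total error is $a=\mathbb E\operatorname{tr}Q$.

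The matrix $X$ has full row rank almost surely. Define $N\succeq0$ by

$$u^\top Nu=\min\{\|Yw\|^2:Xw=u\}.$$

Since $u^\top Qu=\min_w\big(\|u-Xw\|^2+\delta\|Yw\|^2\big)$, we have $Q=\delta N(I+\delta N)^{-1}$.

Let $Z=\operatorname{tr}N$, which does not depend on $\delta$. If $Z=0$, the range of $U$ contains the first basis vector. This has probability zero because $M<d$. By monotone convergence,

$$a/\delta\ \uparrow\ \mathbb EZ\in(0,\infty]\qquad\text{as }\delta\downarrow0. \tag{12}$$

Choosing $w=X^+u$ bounds $N_{kk}$ by the squared norm of the $k$th column of $YX^+$. The diagonal entries of $(XX^\top)^{-1}$ have the law of $1/\chi^2_{M-K+1}$. That squared norm thus has the law of $\chi^2_{d-K}/\chi^2_{M-K+1}$, with independent numerator and denominator.

Since $M-K+1\ge2$, we have $\mathbb P(\chi^2_{M-K+1}\le x)\le x/2$. A union bound over $k$ gives $\mathbb P(Z>x)\le c_0/x$, where $c_0=K^2(d-K)/2$. Therefore

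$$\mathbb E\operatorname{tr}Q^2\le K\,\mathbb E\min(1,\delta Z)^2=K\int_0^12x\,\mathbb P(\delta Z>x)\,dx\le2Kc_0\delta .$$

If $\mathbb EZ=\infty$, this is $o(a)$ by (12). If $\mathbb EZ<\infty$, then $\min(1,\delta Z)^2/\delta\le Z$, and dominated convergence gives $\mathbb E\operatorname{tr}Q^2=o(\delta)=o(a)$.

Finally, $F_T$ multiplies the first $K$ coordinates by $1-\delta^2$ and the others by at most $2\delta T$. The teacher's total energy in those other coordinates is part of its error, so its mean is at most $a$. The student's total error is therefore at most

$$2\,\mathbb E\operatorname{tr}Q^2+2K\delta^4+(2\delta T)^2a=o(a).\qquad\square$$
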